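\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tav}{t_{\mathrm{mix}}^{\sharp}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bup}{\overline\beta}
\newcommand{\blo}{\underline\beta}

\begin{document}
\title{On the Almost-Linear Cost of Estimating the Average Mixing Time of Reversible Chains with Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating the average mixing time of a Markov chain on $D$ states from one stationary trajectory can take nearly $D^2$ mixing times. We show that this cost disappears for reversible chains with cutoff from a stationary start. For every fixed $\alpha>0$ and fixed accuracy, as $D\to\infty$, a trajectory of $D^{1+\alpha}$ average mixing times determines all the $\beta$-mixing coefficients of such a chain, including those inside the cutoff window. No assumption is made on sparsity, on the stationary distribution or on the worst-case mixing time. At this trajectory length the estimator certifies its own accuracy, which also gives a test for cutoff among reversible chains. Conversely, the exponent exceeds $1$ for every fixed sharpness of cutoff. It returns to $2$ if reversibility is dropped, if cutoff is dropped, or if average mixing is replaced by worst-case mixing.
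\end{abstract}

\section{Introduction}

Consider an ergodic kernel $P$ on a set $\mathcal X$ of $D$ states, with stationary distribution $\pi$, and put $d_x(s):=\|P^s(x,\cdot)-\pi\|_{\TV}$. Its $\beta$-mixing coefficients and average mixing time are
\[
 \beta(s):=\sum_{x}\pi(x)d_x(s),\qquad
 \tav(\xi):=\min\{s\geq1:\beta(s)\leq\xi\}.
\]
Replacing $\beta$ by $d_{\max}:=\max_xd_x$ gives the worst-case mixing time $\tmix(\xi)$, and $\tmix:=\tmix(1/4)$. The statistical problem is to observe $m$ steps of a stationary trajectory and return a point of
\begin{equation}
 I_P(\xi,\epsilon):=\bigl[\tav(\xi(1+\epsilon)),\ \tav(\xi(1-\epsilon))\bigr].
 \label{eq:loss}
\end{equation}

\citet{WA} solve this problem with $\widetilde O(\tmix D^2)$ observations at fixed accuracy. \citet{JE} show that order $\tmix D^2/(\epsilon^2\log D)$ observations are necessary when $\xi=1/20$ and $\epsilon\lesssim1/\log D$. The factor $D^2$ is the effective support of the law of $(X_0,X_s)$. For uniform $\pi$, this support has order $D^2$ as soon as $\beta(s)$ is bounded away from $1$, so the bottleneck appears to be generic.

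The two constructions of Judd and Esposito suggest otherwise. Their checkerboard chain, which forces the factor $D^2$, forgets its initial state gradually. Their delayed register forgets abruptly, and yields no factor of $D$. This raises the question of whether abrupt mixing and the effective-support bottleneck can coexist. Abrupt mixing is also the case in which a precise estimate of the mixing time means most, since the answer then hardly depends on the threshold.

A sequence of chains has \emph{average cutoff} if $\tav(\xi)\to\infty$ and $\tav(1-\xi)/\tav(\xi)\to1$ for all $\xi\in(0,1/2)$. Our main result implies that, for every reversible sequence with average cutoff and every $\alpha>0$,
\begin{equation}
 m\geq\tav(1/4)\,D^{1+\alpha}
 \label{eq:informal}
\end{equation}
observations eventually suffice to estimate $\beta(s)$ to any fixed accuracy, simultaneously for all $s$. This locates the cutoff and recovers its profile, however narrow the window. In particular it solves \eqref{eq:loss} for all fixed $\xi$ and $\epsilon$.

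The estimator returns a confidence band. Once the trajectory lasts $D^{1+\alpha}$ average mixing times, measured at a small constant threshold, the band is valid for \emph{every} chain. Reversibility and cutoff are used only to prove that it is narrow. Cutoff of a reversible chain can therefore be verified from the data.

Our converses show that the exponent $1$ is optimal and that each hypothesis is needed. In particular, a non-reversible chain that combines a delayed register with rare refreshes has cutoff and still requires $D^{2-o(1)}$ observations for \eqref{eq:loss}. The worst-case version of \eqref{eq:loss} is equally hard for reversible chains with worst-case cutoff and no rare states. Under reversibility and cutoff, the average mixing time is thus easier to estimate than the worst-case one by a factor of nearly $D$.

\section{Related Work}

The average mixing time was studied by \citet{MS}, and the two papers above are the closest to this one. For reversible chains, \citet{Hsu} estimate the relaxation time $t_{\rm rel}$ from $\widetilde O(t_{\rm rel}/\min_x\pi(x))$ steps. This can be nearly linear in $D$, but it determines $\tmix$ only up to a logarithmic factor. The spectral and contraction methods of \citet{WK} and \citet{W20} also lose multiplicative factors, so they do not resolve a cutoff. The tests of \citet{Batu} and \citet{BV} restart the chain from chosen states. Learning a dense kernel takes order $D^2$ observations even under a loss that avoids mixing assumptions \citep{BKW}.

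For background on cutoff see \citet{AD}, \citet{BHP} and \citet{Salez}. Cutoff from a random start can occur well before worst-case mixing \citep{BLPS}. We know of no earlier sample-complexity bound that exploits cutoff or tests for it.

Several tools are borrowed. Discarding atypical paths before bounding the fluctuations of a random transition probability is standard in proofs of cutoff on random structures \citep{BCS}. Convexity of $s\mapsto I(X_0;X_s)$ is classical \citep[Chapter~4]{CT}. Our decorrelation estimate adapts the usual comparison of relaxation and mixing times \citep{LP}. We also use the array representation of \citet{Bill} and a coupling in the style of \citet{Berbee}. The converses use moment matching in the manner of \citet{RRSS}, together with the register and rare-refresh mechanisms of \citet{JE}. The main new ingredient is Proposition~\ref{prop:cut}.

\section{Definitions and notation}

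Chains are finite, irreducible and aperiodic, and $\mathcal X$ is known. The data $X_1,\ldots,X_m$ are consecutive terms of a stationary chain $(X_i)_{i\geq0}$. Write $[n]:=\{1,\ldots,n\}$. For a matrix $A$ and a law $\mu$, put
\[
 \|A\|_\mu:=\frac12\sum_{x,y}\mu(x)|A(x,y)|.
\]
Thus $\beta(s)=\|P^s-\one\pi\|_\pi$, which is non-increasing in $s$. The norm of $L^2(\pi)$ is $\|\cdot\|_2$. Time intervals $I=[a,b]$ have integer endpoints and length $|I|=b-a\geq0$.

For $\gamma,\delta\in(0,1/2)$, a chain has a \emph{$(\gamma,\delta)$-cutoff} if
\begin{equation}
 \beta(s)>1-\delta\quad\text{for some integer }s\geq(1-\gamma)\tav(\delta).
 \label{eq:cutoff}
\end{equation}
Such an $s$ is at most $\tav(\delta)-1$, so \eqref{eq:cutoff} forces $\tav(\delta)\geq1/\gamma$. A sequence has average cutoff exactly when, for all $\gamma$ and $\delta$, its members eventually have a $(\gamma,\delta)$-cutoff. In that case $D\to\infty$, because $\beta\leq1-1/D$.

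A class of chains \emph{requires exponent $a$} for a task if there is a constant $T$ with the following property. For infinitely many $D$, every estimator using $m\leq D^a$ observations fails with probability at least $1/3$ on some $D$-state member of the class with $\tmix\leq T$. As $T$ does not grow with $D$, such a bound cannot be absorbed into a mixing-time factor.

\section{Formal results}

\subsection{Reversible chains with cutoff}

\begin{theorem}[Confidence band]
\label{thm:main}
For all $\alpha,\eta\in(0,1/4)$ there are $\gamma,\delta\in(0,\eta)$ and $D_0$, and functions $\blo,\bup$ computed from $\alpha,\eta$ and the data, such that the following holds. Let $P$ have $D\geq D_0$ states, put $t:=\tav(\delta)$, and suppose that
\begin{equation}
 m\geq tD^{1+\alpha}.
 \label{eq:length}
\end{equation}
Then, with probability at least $1-\eta$:
\begin{enumerate}[label=\textup{(\roman*)}]
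\item $\blo(s)\leq\beta(s)\leq\bup(s)$ for all $s\geq1$;
\item if $P$ is reversible and $t\geq1/\gamma$, then $\bup(s)-\blo(s)\leq\eta$ for all $s\geq(1-\gamma)t$;
\item if $P$ is reversible and has a $(\gamma,\delta)$-cutoff, then $\bup(s)-\blo(s)\leq\eta$ for all $s\geq1$.
\end{enumerate}
One may take $\gamma\asymp\eta^2\alpha^9$ and $\log(1/\delta)\leq(4/\gamma)\log(1/\gamma)$.
\end{theorem}

The estimator knows neither $t$ nor $\pi$. The bound \eqref{eq:length} involves neither $\tmix$ nor $\min_x\pi(x)$, and it has no factor $\log t$.

\begin{corollary}[Estimation]
\label{cor:estimate}
Fix $\alpha,\eta\in(0,1/4)$. There is an estimator $\bup$ such that, along every reversible sequence with average cutoff and under \eqref{eq:informal}, eventually
\[
 \Prob\bigl\{0\leq\bup(s)-\beta(s)\leq\eta\text{ for all }s\geq1\bigr\}\geq1-\eta.
\]
On this event, $\min\{s:\bup(s)\leq\xi(1+\epsilon)\}\in I_P(\xi,\epsilon)$ for all $\xi,\epsilon\in(0,1)$ with $2\xi\epsilon\geq\eta$.
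\end{corollary}

\begin{corollary}[Testing]
\label{cor:test}
In the setting of Theorem~\ref{thm:main}, including \eqref{eq:length}, let $0<\gamma'\leq\gamma$. There is a test that accepts every reversible chain with a $(\gamma',\delta)$-cutoff and rejects every chain without a $(\gamma',2\eta)$-cutoff, in each case with probability at least $1-\eta$.
\end{corollary}

\subsection{Converse bounds}

\begin{theorem}[The exponent exceeds one]
\label{thm:one}
Let $\gamma,\delta\in(0,1/4]$. Reversible chains with uniform stationary distribution and a $(\gamma,\delta)$-cutoff require exponent $1+\gamma/16$ for estimating $\tav(1/4)$ within a factor $1.1$.
\end{theorem}

Hence $\alpha$ cannot be zero in Theorem~\ref{thm:main}, and $\gamma$ must be $O(\alpha)$.

\begin{theorem}[Each hypothesis is needed]
\label{thm:two}
Let $\xi=1/20$, $\epsilon=1/4$ and $\alpha,\gamma,\delta\in(0,1/4]$. The following classes require exponent $2-\alpha$ for returning a point of $I_P(\xi,\epsilon)$:
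\begin{enumerate}[label=\textup{(\alph*)}]
\item chains with a $(\gamma,\delta)$-cutoff, not assumed reversible;
\item reversible chains with uniform stationary distribution;
\item reversible chains with a $(\gamma,\delta)$-cutoff and $\min_x\pi(x)\geq c/D$, when $\beta$ is replaced by $d_{\max}$ in both \eqref{eq:loss} and \eqref{eq:cutoff}. Here $c=c(\gamma,\delta)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a) and (c) concern the loss \eqref{eq:loss}, which asks for accuracy inside the cutoff window. They do not assert that locating the cutoff to first order has quadratic cost.
\end{remark}

\section{Overview of techniques}

To estimate $P^s$, we split the lag $s$ into many short pieces, form a sparse empirical kernel for each piece, and multiply these kernels. The factors may be very inaccurate, but their product is unbiased. Its variance comes from pairs of paths that share sampled transitions. The shared transitions cut a path into segments, and we must show that the segments together forget almost $\log D$ nats, wherever the cuts fall.

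Reversibility provides this. If the segments had a fair chance of forgetting much less, they could be placed end to end to give a stationary path that remembers its start for time $t$. The probability of this would be bounded below by a constant, contradicting $\beta(t)\leq\delta$ for small $\delta$.

\subsection{Proof of Theorem~\ref{thm:main}}

The constants $r,\omega,p,q,\chi,\gamma,L,\zeta,\theta,\delta$ are defined in Appendix~\ref{app:constants}. They depend only on $\alpha$ and $\eta$, and $\omega=\eta/30$. Throughout, $D$ is large in terms of these constants. Lemmas stated in this section are proved in Appendix~\ref{app:proofs}.

For a lag $s$, put $\tau_j:=\lfloor js/L\rfloor$ for $0\leq j\leq L$, and $u_j:=\tau_j-\tau_{j-1}$.

\subsubsection{The cut inequality}

For an interval $I=[a,b]$, define the random variables $\rho(I)$ and $g(I)$ by
\[
 \rho(I):=\frac{P^{b-a}(X_a,X_b)}{\pi(X_b)}=:D^{1-g(I)/r}.
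\]
Thus $g(I)$ measures the information forgotten across $I$, in units of $\kappa:=(\log D)/r$. Complete forgetting corresponds to $g=r$.

\begin{lemma}
\label{lem:info}
For every stationary chain and all intervals $J\subseteq I$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Prob\{g(I)<-1\}\leq e^{-\kappa}$;
\item $g([a,c])\leq g([a,b])+g([b,c])-g([b,b])$ whenever $a\leq b\leq c$;
\item $\Prob\{g(I)<g(J)-1\}\leq e^{-\kappa}$;
\item $\Prob\{g(I)>g(J)+1\}\leq r(|I|-|J|)/|J|+1/\kappa$ if $|J|\geq1$;
\item $\Prob\{g(I)\leq r-1\}\leq2\delta$ if $|I|\geq t$.
\end{enumerate}
\end{lemma}

For reversible chains, the bound $\beta(t)\leq\delta$ makes events nearly independent at separations much smaller than $t$.

\begin{lemma}
\label{lem:factor}
Let $P$ be reversible. Let $F_1,\ldots,F_k$, with $k\leq r$, be $[0,1]$-valued functions of the path on $k$ intervals that are at least $\gamma t$ apart. If $\E F_i\geq q$ for all $i$, then
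\[
 \frac12\prod_i\E F_i\leq\E\prod_iF_i\leq2\prod_i\E F_i.
\]
\end{lemma}

For $j\in[r-1]$, define the time needed to forget $j$ units by
\[
 \sigma_j:=\min\bigl\{s\geq0:\Prob\{g([0,s])\leq j\}\leq p\bigr\}.
\]
It is finite by Lemma~\ref{lem:info}(e), since $2\delta\leq p$.

\begin{proposition}
\label{prop:budget}
Let $P$ be reversible and $t\geq1/\gamma$. If $j_1,\ldots,j_k\geq1$ and $\sum_i(j_i+2)\leq r$, then $\sum_i\sigma_{j_i}\leq(1-\chi)t$.
\end{proposition}

\begin{proof}
Suppose not. Put $\ell_i:=\sigma_{j_i}-1$ and discard the indices with $\ell_i<\chi t/r$. Since $k\leq r\leq\chi t$, the remaining indices, relabelled $1,\ldots,k$, satisfy $\sum_i\ell_i\geq(1-3\chi)t$. They also satisfy $\chi\ell_i\geq\gamma t\geq1$. Hence the margins $v_i:=\lceil2\chi\ell_i\rceil$ obey $\gamma t\leq v_i\leq3\chi\ell_i$.

Place intervals $I_i$ of length $\ell_i+2v_i$ end to end, and let $J_i\subset I_i$ be the centred subinterval of length $\ell_i$. The union $I$ of the $I_i$ has length at least $(1+4\chi)(1-3\chi)t\geq t$. Let $b_i$ be the right endpoint of $I_i$, and define
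\[
 E_i:=\{g(J_i)\leq j_i\},\qquad
 B_i:=\{g(I_i)>g(J_i)+1\}\cup\{g([b_i,b_i])<-1\}.
\]
Minimality of $\sigma_{j_i}$ gives $\Prob(E_i)>p$. Lemma~\ref{lem:info}(a,d) gives $\Prob(B_i)\leq6\chi r+2/\kappa\leq q$.

Write $\Pi:=\prod_i\Prob(E_i)\geq p^r$. Lemma~\ref{lem:factor} gives $\Prob(\bigcap_iE_i)\geq\Pi/2$. The interval $I_i$ is at least $\gamma t$ away from each $J_l$ with $l\neq i$. Applying the lemma with $F_i=\max\{\one_{B_i},q\}$ therefore gives
\[
 \Prob\Bigl(B_i\cap\bigcap_{l\neq i}E_l\Bigr)\leq\frac{4q}{p}\,\Pi=\frac{\Pi}{4r}.
\]
So, with probability at least $\Pi/4>2\delta$, every $E_i$ occurs and no $B_i$ does. On this event Lemma~\ref{lem:info}(b) yields
\[
 g(I)\leq\sum_i(j_i+1)+(k-1)\leq r-1,
\]
which contradicts Lemma~\ref{lem:info}(e).
\end{proof}

A set $C=\{c_1<\cdots<c_k\}\subseteq[L]$ cuts $[0,s]$ into the $k+1$ \emph{segments}
\[
 [\tau_0,\tau_{c_1-1}],\quad[\tau_{c_1},\tau_{c_2-1}],\quad\ldots,\quad[\tau_{c_k},\tau_L],
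\]
some of which may be single points.

\begin{proposition}[Cut inequality]
\label{prop:cut}
Let $P$ be reversible, $t\geq1/\gamma$ and $(1-2\gamma)t\leq s\leq t$. With probability at least $1-\omega$, every non-empty $C\subseteq[L]$ satisfies
\begin{equation}
 \prod_{I\text{ a segment of }C}\rho(I)\leq D^{(1+\alpha/2)|C|}.
 \label{eq:cut}
\end{equation}
\end{proposition}

\begin{proof}
Put $u:=\max_ju_j\leq2\gamma t$. For integers $0\leq c\leq r$, let $T_c$ be the maximum of $\sum_i(\sigma_{j_i}+u)$ over all lists of positive integers, possibly empty, with $\sum_i(j_i+2)\leq c$. These times are deterministic, and Proposition~\ref{prop:budget} gives
\begin{equation}
 T_r\leq(1-\chi)t+2r\gamma t<(1-2\gamma)t\leq s.
 \label{eq:Tr}
\end{equation}
There are fewer than $r^2$ intervals $J_{c,j}:=[T_c,T_c+\sigma_j]$ with $0\leq c\leq r$ and $j\in[r-1]$. With probability at least $1-r^2p=1-\omega/2$, all satisfy $g(J_{c,j})>j$. Now apply Lemma~\ref{lem:info}(a,c) to the at most $(L+1)^2$ intervals $I$ with endpoints among the $\tau_j$. For large $D$, with probability at least $1-\omega$, all such $I$ satisfy
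\begin{equation}
 g(I)\geq-1,\qquad\text{and}\qquad g(I)>j-1\ \text{ whenever }I\supseteq J_{c,j}.
 \label{eq:good}
\end{equation}

Assume \eqref{eq:good}, and let $I_i=[a_i,b_i]$, $0\leq i\leq k$, be the segments of a set $C$ of size $k\geq1$. Let $j_i$ be the least positive integer with $j_i\geq g(I_i)+1$. Then $j_i\leq g(I_i)+2$.

Suppose that $\sum_i(j_i+2)\leq r$, and write $c(i):=\sum_{l<i}(j_l+2)$. We show by induction that $a_i\leq T_{c(i)}$. This holds for $i=0$. If it holds for $i$, then $b_i<T_{c(i)}+\sigma_{j_i}$, because otherwise $I_i\supseteq J_{c(i),j_i}$ and \eqref{eq:good} would contradict the choice of $j_i$. Hence $b_i+u\leq T_{c(i+1)}$. For $i<k$ this completes the step, since $a_{i+1}\leq b_i+u$. For $i=k$ it gives $s\leq T_r$, contradicting \eqref{eq:Tr}.

Therefore $\sum_ig(I_i)>r-4(k+1)\geq r-8k$. The product in \eqref{eq:cut} is then at most $D^{k(1+8/r)}$, and $8/r\leq\alpha/2$.
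\end{proof}

\subsubsection{The estimator}

Let $\widehat\pi$ be the empirical law of the first $\lfloor m/2\rfloor$ observations. Let $\mathcal S$ be the set of lags generated from $1$ by the map $s\mapsto s+\lceil s/D\rceil$, and put $\mathcal S_m:=\{s\in\mathcal S:s\leq m/D^{1+\alpha}\}$. For each $s\in\mathcal S_m$ separately, set
\[
 N:=\zeta m/s\geq\zeta D^{1+\alpha},\qquad
 n_x:=\bigl\lceil N(\widehat\pi(x)+1/D)\bigr\rceil.
\]
Prepare two tables, each with $L$ layers. In each layer, state $x$ owns $n_x$ empty slots.

Scan the second half of the data with a pointer $i$. If $X_i$ owns an empty slot, take the first one, in layer $j$ say, write $X_{i+u_j}$ into it, and increase $i$ by $u_j$. Otherwise increase $i$ by one. Stop when an observation beyond $X_m$ is needed, and fill each remaining slot with its owner.

Let $\widehat G_j(x,\cdot)$ be the empirical law of the entries owned by $x$ in layer $j$ of the first table. Put $\widehat M:=\widehat G_1\cdots\widehat G_L$, and define $\widehat M'$ likewise from the second table. The point estimate and its error estimate are
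\[
 \widehat\beta(s):=\|\widehat M-\one\widehat\pi\|_{\widehat\pi},\qquad
 \widehat w(s):=\|\widehat M-\widehat M'\|_{\widehat\pi}+\omega.
\]
For every $s\geq1$, define
\begin{align*}
 \bup(s)&:=\min\bigl(\{1\}\cup\{\widehat\beta(s')+\widehat w(s'):s'\in\mathcal S_m,\ s'\leq s\}\bigr),\\
 \blo(s)&:=\max\bigl(\{0\}\cup\{\widehat\beta(s')-\widehat w(s'):s'\in\mathcal S_m,\ s'\geq s\}\bigr).
\end{align*}

For the analysis, continue the scan along the infinite trajectory until all slots are filled. Denote the resulting matrices by $G_j$, $M$ and $M'$. Write $\E_1$ for expectation given the first half of the data, and put $e_s:=\E_1\|M-P^s\|_\pi$.

\begin{lemma}
\label{lem:sampling}
Let $P$ be any chain satisfying \eqref{eq:length}. For each $s\in\mathcal S_m$, given the first half of the data, the entries of the completed tables are independent. Those owned by $x$ in layer $j$ have law $P^{u_j}(x,\cdot)$. Moreover, with probability at least $1-\eta$, we have $\|\widehat\pi-\pi\|_{\TV}\leq\zeta$ and
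\begin{equation}
 |\widehat\beta(s)-\beta(s)|\leq\widehat w(s)\leq2e_s+2\omega
 \qquad\text{for all }s\in\mathcal S_m.
 \label{eq:sampling}
\end{equation}
\end{lemma}

Part (i) of the theorem follows from \eqref{eq:sampling} and the monotonicity of $\beta$.

\subsubsection{The variance bound}

\begin{proposition}
\label{prop:variance}
Under \eqref{eq:length} and the hypotheses of Proposition~\ref{prop:cut}, if $s\in\mathcal S_m$ and $\|\widehat\pi-\pi\|_{\TV}\leq\zeta$, then $e_s\leq2\omega$.
\end{proposition}

\begin{proof}
Put $B:=\{x:\widehat\pi(x)<\pi(x)/2\}$. Then $\pi(B)\leq2\zeta$, and $n_x\geq N\pi(x)/2$ outside $B$. Call a path $\mathbf x=(x_0,\ldots,x_L)$ \emph{good} if it avoids $B$ and \eqref{eq:cut} holds for all non-empty $C$ when $X_{\tau_j}=x_j$. The stationary path $(X_{\tau_j})_j$ is good except with probability $\omega+2(L+1)\zeta$.

Write $Q_j:=P^{u_j}$ and $W(\mathbf x):=\prod_jG_j(x_{j-1},x_j)$. The mean of $W(\mathbf x)$ is $w(\mathbf x):=\prod_jQ_j(x_{j-1},x_j)$. Let $M_{\rm g}(x,y)$ be the sum of $W(\mathbf x)$ over good paths from $x$ to $y$. The multinomial second moments satisfy
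\[
 \E_1[G_j(x,y)G_j(x',y')]\leq Q_j(x,y)\Bigl(Q_j(x',y')+\frac{\one\{(x,y)=(x',y')\}}{n_x}\Bigr).
\]
Multiplying over the independent layers, the covariance of $W(\mathbf x)$ and $W(\mathbf x')$ is at most
\[
 w(\mathbf x)\sum_{\emptyset\neq C\subseteq[L]}\
 \prod_{j\in C}\frac{\one\{(x_{j-1},x_j)=(x'_{j-1},x'_j)\}}{n_{x_{j-1}}}
 \prod_{j\notin C}Q_j(x'_{j-1},x'_j).
\]

Fix a good path $\mathbf x$ from $x$ to $y$ and a set $C$. Sum the two products over \emph{all} paths $\mathbf x'$ from $x$ to $y$. A contributing path agrees with $\mathbf x$ at both ends of every segment, so the segment $I=[\tau_a,\tau_b]$ contributes $P^{|I|}(x_a,x_b)=\rho(I)\pi(x_b)$. The sum therefore equals
\[
 \pi(y)\prod_{j\in C}\frac{\pi(x_{j-1})}{n_{x_{j-1}}}\prod_I\rho(I)
 \leq\pi(y)\Bigl(\frac{2D^{1+\alpha/2}}{N}\Bigr)^{|C|}.
\]
Consequently the variance of $M_{\rm g}(x,y)$ is at most $VP^s(x,y)\pi(y)$, where
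\[
 V:=(1+2D^{-\alpha/2}/\zeta)^L-1\longrightarrow0\qquad(D\to\infty).
\]
The paths that are not good contribute at most their stationary probability to $e_s$. Since $\sum_y\sqrt{P^s(x,y)\pi(y)}\leq1$, we obtain
\[
 e_s\leq\omega+2(L+1)\zeta+\tfrac12\sqrt V\leq2\omega.\qedhere
\]
\end{proof}

\subsubsection{Completing the proof}

\begin{lemma}
\label{lem:grid}
Let $P$ be reversible, and let $s'\leq s\leq s''$ be the points of $\mathcal S$ nearest to $s$ on either side. Then $s-s'\leq2s'/D$ and $\beta(s')-\beta(s'')\leq2/\sqrt D$.
\end{lemma}

Work on the event of Lemma~\ref{lem:sampling}, under the hypotheses of (ii). By \eqref{eq:length}, every point of $\mathcal S\cap[(1-2\gamma)t,t]$ lies in $\mathcal S_m$. At these points Proposition~\ref{prop:variance} gives $\widehat w\leq6\omega$, so $\widehat\beta\pm\widehat w$ is within $12\omega$ of $\beta$.

Let $s\geq(1-\gamma)t$, with neighbours $s',s''$ as in Lemma~\ref{lem:grid}. If $s''\leq t$, both neighbours are such points, and
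\[
 \bup(s)-\blo(s)\leq24\omega+2/\sqrt D.
\]
If $s''>t$, the largest point of $\mathcal S\cap[1,t]$ is such a point and is at most $s$. Lemma~\ref{lem:grid}, applied at $t$, then gives $\bup(s)\leq\delta+2/\sqrt D+12\omega$. In both cases the width is at most $25\omega$, proving (ii).

For (iii), let $s_*$ be the integer in \eqref{eq:cutoff}. Part (ii) covers $s\geq s_*$. For $s<s_*$,
\[
 \blo(s)\geq\blo(s_*)\geq1-\delta-25\omega\geq1-\eta.
\]
This proves Theorem~\ref{thm:main}.

Corollary~\ref{cor:estimate} follows by applying the theorem with $\alpha/2$, since eventually $\tav(\delta)\leq\tav(1/4)D^{\alpha/2}$. For its last claim, $\beta\leq\bup$ places the estimate above the left endpoint of \eqref{eq:loss}, while $\bup\leq\xi(1-\epsilon)+\eta\leq\xi(1+\epsilon)$ at the right endpoint.

For Corollary~\ref{cor:test}, accept if some integers $s,s'\geq1$ satisfy $s\geq(1-\gamma')s'$, $\blo(s)>1-2\eta$ and $\bup(s')\leq2\eta$. By (i), acceptance implies a $(\gamma',2\eta)$-cutoff. By (iii), a reversible chain with a $(\gamma',\delta)$-cutoff is accepted.

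\subsection{Proof of Theorem~\ref{thm:one}}

\subsubsection{Masked priors}
\label{sec:masks}

All our converses use the following form of moment matching.

\begin{lemma}
\label{lem:mask}
For every $k\geq1$ and $\nu>0$ there is $b$ such that, on every finite set $\Gamma$ with $|\Gamma|\geq b$, there are two priors on laws $\mu$ with the same value of $\E\mu^{\otimes k}$ and the following property. Outside an event of probability at most $\nu$, on which we call $\mu$ \emph{masked}, $\mu$ is uniform on $\Gamma$ under prior $0$ and uniform on a $b$-element subset under prior $1$.
\end{lemma}

Each construction has a set $\mathcal E$ of blocks, with laws $\mu_e$ drawn independently from one of the priors. A transition follows a fixed randomised rule that draws at most one \emph{pad}, from one $\mu_e$. The stationary distribution does not depend on the $\mu_e$. We use two observations.

First, draw in advance a stack of pads for each block. The top $k$ pads of all the stacks have the same joint law under both priors. The two trajectories can thus be coupled to agree until some block is used $k+1$ times, an event we call \emph{overflow}. Suppose that overflow has probability $o(1)$. Suppose also that, with probability $1-o(1)$ under prior $i$, the chain lies in the required class and all correct answers lie in a fixed set $R_i$, where $R_0\cap R_1=\emptyset$. Then every estimator fails with probability at least $1/2-o(1)$ on some member of the class.

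Second, define the \emph{clean} chain $P^\circ$ by replacing each masked law with an independent unmasked one. In each construction, a stationary step uses a given block with probability at most $2/|\mathcal E|$. With probability $1-o(1)$, at most $2\nu|\mathcal E|$ blocks are masked. Then $\|P-P^\circ\|_\pi\leq4\nu$, and telescoping gives
\begin{equation}
 |\beta(s)-\beta^\circ(s)|\leq4s\nu.
 \label{eq:clean}
\end{equation}

\subsubsection{Randomly placed blocks}

Put $h:=\lceil1/\gamma\rceil$, $k:=12h+4$ and $\nu:=\delta/(40h)$, and take $b$ from Lemma~\ref{lem:mask}. Let $n\to\infty$ through powers of two. Put $D:=n^{6h+1}$ and $\Sigma:=\mathbb Z_2^{\log_2n}$, and let $\Gamma:=\Sigma\setminus\{0\}$.

Choose independent uniform bijections $\varphi_j:\mathcal X\to[D/n]\times\Sigma$ for $j\in[n^2]$. The blocks are the $nD$ pairs $(j,y)\in[n^2]\times[D/n]$. From $x$, the chain picks $j$ uniformly, writes $\varphi_j(x)=(y,z)$, draws $Z\sim\mu_{(j,y)}$, and moves to $\varphi_j^{-1}(y,z+Z)$. The kernel is symmetric. Let $\lambda$ be its operator norm on $\one^\perp$.

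\begin{lemma}
\label{lem:spectral}
For any fixed laws $\mu_e$, with probability $1-o(1)$ over the bijections, $\lambda=O(n^{-1}\log D)$. If every $\mu_e$ is uniform on $\Gamma$, the same holds with $\lambda=O(n^{-3/2}\log D)$.
\end{lemma}

Recall that $d_{\max}(s)\leq\sqrt D\lambda^s$. In the clean chain, a state has at most $n^3$ successors under prior $0$, and at most $bn^2$ under prior $1$. So, with probability $1-o(1)$,
\begin{align*}
 \text{prior }0:&\quad\beta^\circ(2h)\geq1-1/n,&\beta^\circ(2h+1)&=o(1),\\
 \text{prior }1:&\quad\beta^\circ(3h)\geq1-b^{3h}/n,&\beta^\circ(3h+1)&=o(1).
\end{align*}
By \eqref{eq:clean}, both chains have a $(\gamma,\delta)$-cutoff, and $\tav(1/4)$ equals $2h+1$ and $3h+1$ respectively. The ratio of these values exceeds $1.1^2$.

Lemma~\ref{lem:spectral} also gives $|P^s(x,y)-1/D|\leq\lambda^s=o(1/D)$ for $s\geq6h+2$. Hence $P$ is ergodic with $\tmix\leq6h+2$.

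Finally, let $m\leq D^{1+\gamma/16}$. This is at most $D\sqrt n$, since $(6h+1)\gamma\leq8$. Given any past, each of the next $6h+2$ steps uses a given block with probability at most $n^{-2}$, and each later step does so with probability at most $2/(nD)$. The block is thus used again with probability at most $3/\sqrt n$. Overflow has probability at most $nD(3/\sqrt n)^{k+1}=o(1)$, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:two}}

In all three constructions, the chain draws successive independent uniform \emph{labels} from $[K]$. The block used at a label change, if any, is the ordered or unordered pair formed by the old and new labels. We fix $k=2l$ with $l:=\lceil3/\alpha\rceil$, then a large integer $t$, then a small $\nu$, then $b$ from Lemma~\ref{lem:mask}, and then a large group $\Sigma$ that is a power of $\mathbb Z_2$. Finally $K\to\infty$, so that $D\asymp K$.

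If a block is used $k+1$ times, at least $l$ of the uses occur at label changes whose indices have the same parity. These involve independent pairs. For $m\leq D^{2-\alpha}$, overflow therefore has probability at most $2K^2(2m/K^2)^l=o(1)$. By Section~\ref{sec:masks}, it remains to check class membership and to separate the correct answers.

\subsubsection{Delayed register with rare refreshes}

For (a), put $s:=\lceil(1-\gamma/4)t\rceil\leq t-1$ and $\Gamma:=\Sigma^t$. A state has an age $a\in\{0,\ldots,t\}$, a label $x\in[K]$ that is present only if $a<t$, and two registers $z\in\Sigma^t$ and $y\in\Sigma^s$.

At each step, both registers drop their first symbol and append a fresh uniform one. Then, with probability $4/t$, the chain \emph{refreshes}. It sets the age to $0$, draws a new label $x'$, and adds to $z$ a pad from $\mu_{(x,x')}$, or a uniform pad if there was no label. Otherwise the age becomes $\min\{a+1,t\}$, and the label is erased on reaching age $t$.

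After $t$ steps from any state, the age equals $a<t$ with probability $(4/t)(1-4/t)^a$. Given the age, the label (if present) and both registers are independent and uniform. This law is therefore $\pi$, and $d_{\max}(t)=0$. One symbol of $y$ survives $s-1$ steps, so $\beta(s-1)\geq1-1/|\Sigma|$. Every chain in the family thus has a $(\gamma,\delta)$-cutoff.

Under prior $0$, a refresh of the clean chain makes $z$ uniform and independent of the label. Hence its law after $s$ steps, from any start, agrees with $\pi$ on all states of age less than $s$. This gives
\[
 \beta^\circ(s)\leq(1-4/t)^s\leq e^{-15/4}<0.024.
\]

Under prior $1$, run the clean chain for $t-1$ steps from stationarity. Consider the event that there is no refresh, or that there is exactly one and the initial label is still present when it occurs. Its probability is
\[
 (1-4/t)^{t-1}+\sum_{j=1}^{t-1}\frac4t(1-4/t)^{t-2}\bigl(1-(1-4/t)^{t-j+1}\bigr),
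\]
which tends to $e^{-4}(4+e^{-4})>0.073$ as $t\to\infty$. On this event, the final symbol $z_1$ differs from the initial symbol $z_t$ by zero or by a coordinate of a point in the support of $\mu_{(x,x')}$. Here $x$ and $x'$ are the initial and final labels. Given the initial state, these final states have stationary mass at most $(1+bt)/|\Sigma|$. So $\beta^\circ(t-1)>0.07$.

The tolerance band is $[0.0375,0.0625]$. By \eqref{eq:clean}, correct answers are at most $s$ under prior $0$ and at least $t$ under prior $1$. This proves (a).

\subsubsection{Reversible chains}

Take $\Gamma:=\Sigma$. On $[K]\times\Sigma$, a \emph{padded jump} sends $(x,z)$ to $(x',z+Z)$, with $x'$ uniform and $Z\sim\mu_{\{x,x'\}}$. A \emph{reset} jumps to a uniform point. Both kernels are symmetric.

For (b), make a padded jump with probability $4/t$, reset with probability $1/t^2$, and hold otherwise. Then $\tmix\leq2t^2$. Under prior $0$, $\beta^\circ(t)\leq e^{-4}<0.02$. Under prior $1$, the probability of no reset and at most one padded jump in $t$ steps tends to $5e^{-4}>0.09$. On that event, the clean chain lies in a set determined by its start, of mass at most $(b+1)/|\Sigma|$. So $\beta^\circ(t)>0.08$, and \eqref{eq:clean} separates the answers.

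For (c), adjoin a level in $\{0,\ldots,t\}$. It attempts to move up with probability $\nu$ and down otherwise, and holds if the move is blocked. A move between levels $0$ and $1$, in either direction, is accompanied by a padded jump. Holding at level $0$ is accompanied by a reset. All other moves leave $(x,z)$ unchanged.

This chain is reversible, and the stationary mass of a state at level $i$ is proportional to $(\nu/(1-\nu))^i$. Thus $\min_x\pi(x)\geq c/D$, and level $0$ has mass at least $1-2\nu$. Except with probability $(t+1)\nu$, the first $t+1$ attempts are all downward. Hence
\[
 d_{\max}(t-1)\geq1-2\nu,\qquad d_{\max}(t+1)\leq(t+3)\nu,
\]
which is a worst-case $(\gamma,\delta)$-cutoff for large $t$ and small $\nu$.

After $t$ downward attempts, a chain started at the top has made exactly one padded jump, and a chain started lower has been reset. By Hoeffding's inequality, with probability $1-o(1)$ every label lies in at most $2\nu K$ masked pairs. Then $d_{\max}(t)\leq(t+5)\nu$ under prior $0$, whereas $d_{\max}(t)\geq1-(t+2)\nu-b/|\Sigma|$ under prior $1$. This proves (c).

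\section{Discussion}

For reversible chains, the effective-support bottleneck of \citet{JE} at fixed accuracy depends on gradual mixing. Under cutoff, Proposition~\ref{prop:variance} shows that even the full kernel $P^s$ can be learned at the relevant lags from $D^{1+\alpha}$ average mixing times.

The result identifies an exponent, and the constants are far too large for practical use. In particular, we do not obtain the sharp dependence on the cutoff width: Theorem~\ref{thm:main} uses $\gamma\asymp\eta^2\alpha^9$, while Theorem~\ref{thm:two} and Theorem~\ref{thm:one} leave open any $\gamma=O(\alpha)$. Other open problems are the cost of locating a non-reversible cutoff to first order, and the treatment of non-stationary starts.

\appendix

\section{Proofs of Lemmas}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Write $I=[a,b]$ and $J=[a',b']$. For (a), note that $\rho(I)\leq1/\pi(X_b)$, and that the states with $\pi(x)<e^{-\kappa}/D$ have total mass at most $e^{-\kappa}$. Part (b) restates $P^{c-a}(x,z)\geq P^{b-a}(x,y)P^{c-b}(y,z)$.

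Put $Y:=\log\rho(J)-\log\rho(I)=\kappa(g(I)-g(J))$. Summing over the values $x,x',y',y$ of $X_a,X_{a'},X_{b'},X_b$ gives
\[
 \E e^{-Y}\leq\sum_{x,x',y',y}\pi(x)P^{a'-a}(x,x')\,\pi(y')P^{b-b'}(y',y)\,\frac{P^{b-a}(x,y)}{\pi(y)}=1.
\]
Markov's inequality proves (c). The same bound shows that the negative part of $Y$ has mean at most $1$.

For (d), let $\mathsf I(s):=\E\log\rho([0,s])$, the mutual information of $X_0$ and $X_s$. The Markov property gives
\[
 \mathsf I(s)-\mathsf I(s+1)=I(X_1;X_{s+1}\mid X_0).
\]
By data processing, these non-negative differences are non-increasing in $s$. Their sum is at most $\mathsf I(0)\leq\log D$. Hence $\E Y\leq(|I|-|J|)(\log D)/|J|$, and (d) follows from $\Prob(Y>\kappa)\leq(\E Y+1)/\kappa$.

Finally, $\beta(|I|)=\E(1-1/\rho(I))_+\geq\frac12\Prob\{\rho(I)\geq2\}$. This proves (e), because $g(I)\leq r-1$ means $\rho(I)\geq e^\kappa\geq2$.
\end{proof}

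\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Let $f:\mathcal X\to[0,1]$ and $v\geq\gamma t$. Since $|P^tf(x)-\pi f|\leq d_x(t)\leq1$, we have $\|P^tf-\pi f\|_2\leq\sqrt\delta$. Expand $f-\pi f$ in an orthonormal eigenbasis. An eigenvalue with $|\lambda|^v>\theta$ satisfies $|\lambda|^v\leq1\leq\theta^{-1/\gamma}|\lambda|^t$. Treating these eigenvalues separately gives
\begin{equation}
 \|P^vf-\pi f\|_2\leq\theta\|f\|_2+\theta^{-1/\gamma}\sqrt\delta\leq\theta\|f\|_2+\theta q^r.
 \label{eq:decor}
\end{equation}

Order the intervals from left to right, with left endpoints $a_i$. Put
\[
 f_i(x):=\E[F_i\cdots F_k\mid X_{a_i}=x],\qquad\phi_i:=\pi f_i,\qquad\phi_{k+1}:=1.
\]
We prove by downward induction that
\begin{equation}
 \|f_i\|_2\leq\frac{3\phi_i}{q},\qquad
 \Bigl|\frac{\phi_i}{\phi_{i+1}\E F_i}-1\Bigr|\leq\frac1{2r}.
 \label{eq:induct}
\end{equation}
Both statements are immediate for $i=k$.

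Suppose they hold above $i$. Then $\phi_{i+1}\geq q^r/2$. Let $v$ be the gap between intervals $i$ and $i+1$, and put $\Delta:=P^vf_{i+1}-\phi_{i+1}$. By \eqref{eq:decor},
\[
 \|\Delta\|_2\leq\frac{5\theta}{q}\phi_{i+1}=\frac{q}{2r}\phi_{i+1}.
\]
The Markov property, stationarity and Jensen's inequality give
\[
 |\phi_i-\phi_{i+1}\E F_i|\leq\|\Delta\|_2,\qquad
 \|f_i\|_2\leq\phi_{i+1}+\|\Delta\|_2\leq\tfrac32\phi_{i+1}.
\]
The first bound gives the second part of \eqref{eq:induct}, and hence $\phi_i\geq q\phi_{i+1}/2$. The second bound then gives the first part. The lemma follows from $(1-\frac1{2r})^r\geq\frac12$ and $(1+\frac1{2r})^r\leq2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
\emph{Independence.} By recurrence, the continued scan fills every slot exactly once. The slot to be filled is determined by the path up to the pointer. By the strong Markov property, its entry has the stated law given that path. Attach to each slot a positive function with mean one under this law. The product of these functions over the slots filled so far is a martingale, so the full product has mean one. This is equivalent to independence. In particular $\E_1M=\E_1M'=P^s$.

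\emph{Empty slots.} Let $\widehat\pi'$ be the empirical law of the second half of the data. By Lemma~\ref{lem:empirical} and Markov's inequality, both $\widehat\pi$ and $\widehat\pi'$ are within $\zeta$ of $\pi$, except with probability $2(\delta+D^{-\alpha/2})/\zeta\leq4\omega$. This event does not depend on $s$.

Fix $s$, and let $F$ be the set of states that still own an empty slot when the actual scan stops. Every visit to $F$ in the second half lies in an interval $[i,i+u_j)$ on which the scan fills, or starts to fill, a slot. Since $\sum_xn_x\leq3N$, these intervals have total length at most $6Ns=6\zeta m$. Hence $\widehat\pi'(F)\leq12\zeta$, and $\pi(F)\leq13\zeta$ on the event above.

\emph{Concentration.} Condition on the first half, and consider the $2L+2$ statistics $\|M-P^s\|_\pi$, $\|M-M'\|_\pi$ and $\|\pi G_j-\pi\|_{\TV}$, the last for both tables. Reveal the entries layer by layer, and put $\pi_j:=\pi G_1\cdots G_{j-1}$. Changing an entry owned by $x$ in layer $j$ changes $M$ by at most $\pi_j(x)/n_x$ in $\|\cdot\|_\pi$. It changes $\pi G_j$ by at most $\pi(x)/n_x$.

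These bounds are determined by earlier layers. Within a layer, their squares sum to at most $\max_x(1/n_x)\leq D/N$. Hoeffding's lemma, applied to the Doob martingale, shows that each statistic is within $\zeta$ of its conditional mean, except with probability $2\exp(-\zeta^2N/(LD))$.

A dyadic range contains at most $D+1$ points of $\mathcal S$, and $N/D\geq2^i\zeta D^\alpha$ when $s\leq2^{-i}m/D^{1+\alpha}$. The total failure probability is therefore at most
\[
 4(L+1)(D+1)\sum_{i\geq0}\exp(-2^i\zeta^3D^\alpha/L)\leq\omega.
\]

\emph{Conclusion.} Work on the intersection of these events, which has probability at least $1-5\omega\geq1-\eta$. With $B:=\{x:\widehat\pi(x)<\pi(x)/2\}$, Cauchy--Schwarz gives
\[
 \E_1\|\pi G_j-\pi\|_{\TV}
 \leq\pi(B)+\frac12\sum_y\Bigl(\sum_{x\notin B}\frac{\pi(x)^2P^{u_j}(x,y)}{n_x}\Bigr)^{1/2}
 \leq2\zeta+\sqrt{\frac DN}\leq3\zeta.
\]
Thus $\|\pi G_j-\pi\|_{\TV}\leq4\zeta$ and $\|\pi_j-\pi\|_{\TV}\leq4L\zeta$. The kernels $\widehat G_j$ and $G_j$ differ only in the rows indexed by $F$, so
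\[
 \|\widehat M-M\|_\pi\leq\sum_j\pi_j(F)\leq17L^2\zeta,
\]
and likewise for the second table. Replacing $\widehat\pi$ by $\pi$, as a weight or as a target, costs at most $\zeta$ each time. Hence
\begin{align*}
 |\widehat\beta(s)-\beta(s)|&\leq\|M-P^s\|_\pi+19L^2\zeta,\\
 \bigl|\widehat w(s)-\omega-\|M-M'\|_\pi\bigr|&\leq35L^2\zeta.
\end{align*}
Jensen's inequality and the triangle inequality give $e_s\leq\E_1\|M-M'\|_\pi\leq2e_s$. By concentration,
\[
 \|M-P^s\|_\pi-2\zeta\leq\|M-M'\|_\pi\leq2e_s+\zeta.
\]
Since $\omega=60L^2\zeta$, the last three inequalities imply \eqref{eq:sampling}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
If $s\in\mathcal S$, then $s'=s''=s$. Otherwise $s''-s'\geq2$, so $s'>D$ and $s''-s'\leq2s'/D$. Choose an even $v$ with $s''-s'\leq v\leq3s'/D$. Every eigenvalue $\lambda$ satisfies
\[
 |\lambda^{s'}-\lambda^{s'+v}|\leq v|\lambda|^{s'}(1-|\lambda|)\leq v/s'.
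\]
Cauchy--Schwarz and the spectral theorem now give
\[
 \beta(s')-\beta(s'')\leq\|P^{s'}-P^{s'+v}\|_\pi
 \leq\frac12\Bigl(\sum_\lambda(\lambda^{s'}-\lambda^{s'+v})^2\Bigr)^{1/2}\leq\frac{3}{2\sqrt D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
The multiplicities in a sample of size $k$ from $\mu$ form a partition of the integer $k$. Let $\Phi(\mu)$ be the law of this partition. For laws $\mu$ on $k$ points, the coordinates of $\Phi$ are positive multiples of the monomial symmetric polynomials of degree $k$. These are homogeneous and linearly independent, so they remain independent on the simplex. Hence there are laws $\psi_1,\ldots,\psi_J$ on $k$ points for which the vectors $\Phi(\psi_i)$ form a basis.

Let $b\geq k$, and let $U_b$ and $U_\Gamma$ be uniform on $b$ points and on $\Gamma$. Under either law, the sample contains a tie with probability at most $k^2/b$. Therefore
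\[
 \Phi(U_b)-\Phi(U_\Gamma)=\sum_ic_i\Phi(\psi_i),\qquad\sum_i|c_i|\leq C_k/b,
\]
where $C_k$ depends only on $k$. Summing coordinates gives $\sum_ic_i=0$. Separating positive and negative parts,
\[
 \Phi(U_\Gamma)+\sum_ic_i^+\Phi(\psi_i)=\Phi(U_b)+\sum_ic_i^-\Phi(\psi_i).
\]
After division by $1+\sum_ic_i^+$, the two sides describe two mixtures of laws. Embed these laws in $\Gamma$ by a uniform random injection. The resulting measures $\E\mu^{\otimes k}$ are invariant under permutations of $\Gamma$ and of the coordinates. They give the same mass to each orbit, so they are equal. Finally, take $b\geq C_k/\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Write $P=n^{-2}\sum_jA_j$, where $A_j$ is the kernel given the choice $j$. The $A_j$ are independent, symmetric and stochastic, and they have zero trace. Their laws are invariant under relabelling the states. So on $\one^\perp$,
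\[
 \E A_j=-\frac{\mathrm{Id}}{D-1},\qquad
 \E A_j^2=\frac{\operatorname{tr}(A_j^2)-1}{D-1}\,\mathrm{Id}\preceq v\,\mathrm{Id}.
\]
Here we may take $v=1$ in general, and $v=1/(n-1)$ for uniform pads. Lemma~\ref{lem:bernstein}, applied to $A_j-\E A_j$ with $R=2$, gives
\[
 \lambda\leq\frac1{D-1}+O\Bigl(\frac{\sqrt{v\log D}}{n}+\frac{\log D}{n^2}\Bigr)
\]
with probability at least $1-1/D$.
\end{proof}

\section{Supporting Lemmas}

\begin{lemma}
\label{lem:empirical}
If $\widetilde\pi$ is the empirical law of $n\geq t$ consecutive stationary observations, then $\E\|\widetilde\pi-\pi\|_{\TV}\leq\beta(t)+\frac12\sqrt{D/\lfloor n/t\rfloor}$.
\end{lemma}

\begin{proof}
By convexity, it suffices to treat the observations $Z_1,Z_2,\ldots$ in one residue class modulo $t$. There are at least $\lfloor n/t\rfloor$ of them. Put $W_1:=Z_1$. Given the past, let $(Z_i,W_i)$ be a maximal coupling of $P^t(Z_{i-1},\cdot)$ and $\pi$. Then the $W_i$ are independent with law $\pi$, and $\Prob(Z_i\neq W_i)\leq\beta(t)$. By Cauchy--Schwarz, the empirical law of the $W_i$ has expected distance at most $\frac12\sqrt{D/\lfloor n/t\rfloor}$ from $\pi$.
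\end{proof}

\begin{lemma}[{\citealp[Theorem~1.4]{Tropp}}]
\label{lem:bernstein}
Let $Y_j$ be independent centred symmetric matrices of dimension at most $D$, with $\|Y_j\|\leq R$ and $\|\sum_j\E Y_j^2\|\leq\sigma^2$ in operator norm. Then, for all $z\geq0$,
\[
 \Prob\Bigl\{\Bigl\|\sum_jY_j\Bigr\|\geq z\Bigr\}\leq2D\exp\Bigl(-\frac{z^2/2}{\sigma^2+Rz/3}\Bigr).
\]
\end{lemma}

\section{Constants for Theorem~\ref{thm:main}}
\label{app:constants}

Given $\alpha,\eta\in(0,1/4)$, set
\begin{gather*}
 r:=\Bigl\lceil\frac{16}\alpha\Bigr\rceil,\qquad
 \omega:=\frac\eta{30},\qquad
 p:=\frac\omega{2r^2},\qquad
 q:=\frac p{16r},\qquad
 \chi:=\frac q{8r},\\
 \gamma:=\frac{\chi^2}r,\qquad
 L:=\Bigl\lceil\frac1\gamma\Bigr\rceil,\qquad
 \zeta:=\frac\omega{60L^2},\qquad
 \theta:=\frac{q^2}{10r},\qquad
 \delta:=\theta^{4/\gamma}.
\end{gather*}
Then $\gamma=\omega^2/(2^{16}r^9)$, $\gamma\leq\theta\leq q$ and $1/\gamma\geq r+1$. The proofs use the following consequences:
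\[
 (2r+2)\gamma<\chi\leq\frac1{12},\qquad
 \theta^{-1/\gamma}\sqrt\delta\leq\theta q^r,\qquad
 8\delta<p^r,\qquad
 \delta\leq\gamma^4\leq\omega\zeta.
\]

\end{document}
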